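# Controllability under Closure Relations for All but Countably Many Dissipation Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closure relation turns an extended port-Hamiltonian system into a smaller, dissipative one. Glück, Hastir, Jacob and Wagener showed that approximate controllability passes to the smaller system if the block $A_{11}$ of the extended generator vanishes, and that it can be lost otherwise. We prove that for $A_{11}\neq0$ it still passes over for all but countably many strengths of the dissipation, and we prove a converse. We assume that the extended generator is skew-adjoint up to bounded damping in $A_{11}$, has a Schatten class resolvent and satisfies a domain condition, which is automatic for bounded $A_{11}$. Boundary control is allowed. Every countable set occurs as the exceptional set, and without compactness every strength can be exceptional. For $A_{11}=0$ and bounded control operators, we replace the compactness hypothesis of the known converse by an optimal spectral condition. A thermoelastic rod serves as an illustration.

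## I. Introduction

Approximate controllability is often easier to decide for a conservative system than for a dissipative one. A skew-adjoint generator with compact resolvent has imaginary eigenvalues and an orthonormal basis of eigenvectors, whereas a dissipative generator need not be normal. It is therefore useful to know when a conservative model can answer the question for a dissipative one.

In port-Hamiltonian modelling the two are linked by a closure relation, which terminates a power port by a resistive element $R$. It takes the extended generator $\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&0\end{smallmatrix}\right]$ to $A_R=A_{11}+A_{12}RA_{21}$. Semigroup generation under this operation is treated by Zwart, Le Gorrec and Maschke [18] and by Schwenninger and Zwart [15], and stability by Glück, Jacob, Meyer, Wyss and Zwart [9].

Glück, Hastir, Jacob and Wagener [8] asked whether approximate controllability is inherited as well. They found a three-dimensional counterexample. Their main theorem gives a positive answer when $A_{11}=0$, the control operator is bounded, and $R$ is built into the energy of the extended system. It includes the converse when $A_{12}$ is injective and $A_R$ has compact resolvent. For $A_{11}=0$ one is comparing a first-order equation with a second-order equation for the same operator, a problem that goes back to Fattorini [7] and Triggiani [16]. For $A_{11}\ne0$ the two systems in general no longer share their modes.

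Our main result removes the restriction $A_{11}=0$ and admits boundary control. Assume conditions (A0)–(A2) below: skew-adjointness up to bounded damping, a Schatten class resolvent, and a domain inclusion. Then approximate controllability of the extended system implies that of the system closed by $rR$, for all but countably many $r>0$. The converse holds in the same sense under a necessary condition on equilibria. Moreover, the implication conjectured in [8] holds for a dense $G_\delta$ set of operators $R$. No better bound on the exceptional set of $r$ is possible.

Genericity of controllability is classical for parametrized matrices [3]. It has been proved by analytic perturbation for particular PDEs, for instance by Lions and Zuazua [14] and Le Balc'h [12]. Here we have to compare two different families of systems, and to show that a branch of uncontrollable eigenvalues cannot escape to infinity at the one parameter value where controllability is known.

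Our second result concerns $A_{11}=0$. It identifies the exact spectral condition under which the converse in [8] holds for all bounded control operators.

Section II fixes the setting, and Section III expresses the problem through an operator pencil. Section IV gives a counterexample without compactness. The main theorem is proved in Section V, and the case $A_{11}=0$ is treated in Section VI. Section VII contains the application and Section VIII concludes. The appendix supplies the complex analysis.

## II. Setting

Let $X_1,X_2,U$ be separable complex Hilbert spaces and $X=X_1\times X_2$. Countable sets may be finite or empty. We suppose that
$$
A_{\rm ext}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&0\end{bmatrix},\qquad
D=D_1\times D_2=\big(\mathcal D(A_{11})\cap\mathcal D(A_{21})\big)\times\mathcal D(A_{12}),
$$
generates a contraction semigroup on $X$, and we give its domain $D$ the graph norm. Throughout we assume:

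**(A0)** $A_{11}=S+F$, where $F\in\mathcal L(X_1)$ and $A_{\rm ext}-\operatorname{diag}(F,0)$ is skew-adjoint.

This covers every *lossless* system, that is, every skew-adjoint $A_{\rm ext}$. It also covers every $A_{11}\in\mathcal L(X_1)$, because then $A_{21}$ is closed and densely defined with $A_{12}=-A_{21}^*$ [9, Thm. 2.8].

Write $J=A_{12}$. By (A0), $S$ is skew-symmetric on $D_1$, we have $D_1\subset\mathcal D(J^*)$ and $A_{21}=-J^*$ on $D_1$, and
$$
A_{\rm ext}^*=\begin{bmatrix}F^*-S&-J\\J^*&0\end{bmatrix},\qquad\mathcal D(A_{\rm ext}^*)=D .
$$
The main theorem uses two further assumptions.

**(A1)** The resolvent of $A_{\rm ext}$ belongs to a Schatten class $\mathfrak S_p$, $p\in\mathbb N$. Equivalently, the embedding $D\to X$ does.

**(A2)** $\mathcal D(J^*)\cap(\ker J^*)^\perp\subset D_1$.

Both hold in finite dimensions. On $L^2$ spaces over a bounded Lipschitz domain, (A1) holds whenever $D$ embeds into a Sobolev space of positive order. Condition (A2) is automatic for bounded $A_{11}$, since then $D_1=\mathcal D(J^*)$. It does not restrict $A_{11}$ on $\ker J^*$, so hyperbolic–parabolic couplings are allowed.

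Let $\mathcal P$ be the set of self-adjoint $R\in\mathcal L(X_2)$ with $R\ge cI$ for some $c>0$, with the norm topology. For $R\in\mathcal P$ put
$$
\tilde A_R=A_{\rm ext}\operatorname{diag}(I,R),\qquad A_R=A_{11}+A_{12}RA_{21},
$$
where $\mathcal D(A_R)=\{x_1\in D_1:RJ^*x_1\in D_2\}$. The operator $\tilde A_R$ is called $\tilde A_{\rm ext}$ in [8], and $\tilde A_I=A_{\rm ext}$. It generates a contraction semigroup for an equivalent norm.

By [18, Thm. 2.2], closing a contraction generator of this block form by $R$ gives a contraction generator. We apply this to both $A_{\rm ext}$ and $A_{\rm ext}^*$. The two resulting generators are formal adjoints of each other, hence adjoints:
$$
A_R^*=F^*-S-JRJ^*,\qquad \mathcal D(A_R^*)=\mathcal D(A_R).
$$

We describe the input by its dual, an arbitrary operator $C\in\mathcal L(D,U)$. The control operators of the extended and the closed system are
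$$
B_{\rm ext}=C^*,\qquad B_R=C_R^*,\quad\text{where } C_Rx_1=C(x_1,RJ^*x_1).
$$
They take values in the duals of $D$ and $\mathcal D(A_R^*)$. The setting of [8] is $Cx=B^*x_1$ with $B\in\mathcal L(U,X_1)$. Then $B_{\rm ext}u=(Bu,0)$ and $B_R=B$.

**Definition II.1.** Let $G$ generate a bounded semigroup on a Hilbert space $H$, let $\mathcal C\in\mathcal L(\mathcal D(G^*),U)$, and put $\mathcal B_1=(\mathcal C(1-G^*)^{-1})^*$. For $u\in C_c^\infty((0,\infty);U)$, the solution of $\dot x=Gx+\mathcal C^*u$, $x(0)=0$, is
$$
x(t)=\mathcal B_1u(t)+\int_0^te^{(t-\tau)G}\mathcal B_1(u-\dot u)(\tau)\,d\tau\in H .
$$
The pair $(G,\mathcal C^*)$ is *approximately controllable* if these states, for all $t$ and $u$, are dense in $H$.

The states form a linear space, since inputs can be delayed. For bounded or admissible control operators, density of smooth inputs in $L^2$ shows that this is the usual notion.

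## III. The conjecture revisited

The conjecture disproved in [8] says that approximate controllability of $(A_{\rm ext},B_{\rm ext})$ implies that of $(A_R,B_R)$. We ask whether it becomes true when a small set of $R$ is excluded. To treat both systems together, define
$$
T(\lambda,Z)=\begin{bmatrix}\lambda&0\\0&Z\end{bmatrix}-A_{\rm ext}^*
=\begin{bmatrix}\lambda+S-F^*&J\\-J^*&Z\end{bmatrix}\in\mathcal L(D,X)
$$
for $\lambda\in\mathbb C$ and $Z\in\mathcal L(X_2)$. This operator is invertible for $\lambda>0$ and $Z\in\mathcal P$, because $A_{\rm ext}^*$ is maximal dissipative. To each pair we attach a pencil $M(\lambda)=M(0)+\lambda E$:
$$
\begin{aligned}
(\tilde A_R,B_{\rm ext}):&\quad M(\lambda)=T(\lambda,\lambda R^{-1}),&& E=\operatorname{diag}(I,R^{-1}),\\
(A_R,B_R):&\quad M(\lambda)=T(\lambda,R^{-1}),&& E=\operatorname{diag}(I,0).
\end{aligned}\tag{1}
$$
The standard resolvent test takes the following form.

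**Lemma III.1.** *Either pair in (1) is approximately controllable if and only if $f=0$ is the only $f\in\operatorname{ran}E$ with $CM(\lambda)^{-1}f=0$ for all $\lambda>0$.*

*Proof.* In Definition II.1, the Laplace transform of $x$ at $\lambda>0$ is $(\mathcal C(\lambda-G^*)^{-1})^*\hat u(\lambda)$. Hence $h$ is orthogonal to all reachable states exactly when $\mathcal C(\lambda-G^*)^{-1}h=0$ for all $\lambda>0$.

For the first pair, $(\lambda-\tilde A_R^*)^{-1}=M(\lambda)^{-1}E$. For the second, $M(\lambda)^{-1}(h,0)=(x_1,RJ^*x_1)$ with $x_1=(\lambda-A_R^*)^{-1}h$. ∎

## IV. A counterexample without compactness

Without (A1), changing the strength of the dissipation may not help at all.

**Example IV.1.** Let $X_1=X_2=\ell^2(\mathbb N_0)$, with basis $(e_n)$ and right shift $Q$. Set
$$
A_{11}=Q-Q^*,\quad A_{12}=I-Q^*,\quad A_{21}=Q-I,\quad U=\mathbb C,\quad Bu=ue_1 .
$$
Then $A:=A_{\rm ext}$ is bounded and skew-adjoint, and (A2) holds.

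For $r>0$ we have $A_{rI}^*=(1+r)Q^*+(r-1)Q-2r$. The vector $\sum_{k\ge0}\big(\frac{1-r}{1+r}\big)^ke_{2k}$ is an eigenvector of this operator and is orthogonal to $e_1$. So $(A_{rI},B)$ is approximately controllable for no $r>0$.

Nevertheless, $(A,B_{\rm ext})$ is approximately controllable. The closure of its reachable space contains $(e_1,0)$ and is $A$-invariant, so it reduces $A$. Let $P$ be the projection onto its orthogonal complement. Put $y_n=P(e_n,0)$, $z_n=P(0,e_n)$ and $y_{-1}=0$. Since $P$ commutes with $A$,
$$
Ay_n=y_{n+1}-y_{n-1}+z_{n+1}-z_n,\qquad Az_n=y_n-y_{n-1}.
$$
Consequently,
$$
(A^2+2)y_n=(1+A)y_{n+1}+(1-A)y_{n-1}.
$$
As $y_1=0$, we get $(A^2+2)y_0=0$. Thus $Y=\operatorname{span}\{y_0,Ay_0\}$ is $A$-invariant and is annihilated by $A^2+2$. By induction,
$$
y_{n+1}=-(1+A)^{-1}(1-A)y_{n-1}\in Y .
$$
The operator in this formula is unitary. On the other hand, $y_n\to0$ weakly, hence in norm because $\dim Y\le2$. So all $y_n$ vanish. The sequence $(z_n)$ is then constant and weakly null, hence zero. Therefore $P=0$.

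## V. The case of general $A_{11}$

We need two lemmas and a proposition before stating the main result. For a finite subset $\Theta$ of the unit circle and $\varepsilon,\rho>0$, let
$$
\Lambda(\Theta,\varepsilon,\rho)=\{\lambda\in\mathbb C:|\lambda|\ge\rho,\ \operatorname{dist}(\lambda/|\lambda|,\Theta)\ge\varepsilon\}.
$$

**Lemma V.1.** *Let $R\in\mathcal P$.*

1. *There are $c_1,c_2>0$ such that, for all $\lambda,s\in\mathbb C$ and $x\in D$,*
$$\|T(\lambda,(\lambda+s)R^{-1})x\|\ge\big(c_1|\operatorname{Re}\lambda|-c_2(1+|s|)\big)\|x\|.$$
2. *Assume (A2). Let $z\in\mathbb C\setminus\{0\}$, $\Theta=\{i,-i,-\bar z/|z|\}$ and $\varepsilon>0$. There are $\rho,c>0$ and a neighbourhood $\mathcal Z$ of $zR^{-1}$ in $\mathcal L(X_2)$ such that, for $Z\in\mathcal Z$ and $\lambda\in\Lambda(\Theta,\varepsilon,\rho)$, the operator $T(\lambda,Z)$ is injective and*
$$T(\lambda,Z)x=(f_1,0)\quad\Longrightarrow\quad\|x_1\|\le c\|f_1\|/|\lambda|.$$

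*Proof.* For 1), take the real part of the inner product with $x$ and use (A0).

For 2), choose $\mathcal Z$ to consist of invertible operators. The equation reads
$$
x_2=Z^{-1}J^*x_1,\qquad \lambda x_1+Sx_1+Jx_2=h:=f_1+F^*x_1 .
$$
Write $x_1=v+w$ with $w\in\ker J^*$ and $v\perp\ker J^*$. By (A2), $v\in D_1$, and so $w\in D_1$. The closed graph theorem, applied to the inclusion in (A2), gives $\|Sv\|\le c(\|v\|+\|J^*v\|)$. Testing the equation with $v$ and with $w$ yields
$$
\begin{aligned}
\lambda\|v\|^2+\langle Z^{-1}J^*v,J^*v\rangle&=\langle h,v\rangle+\langle x_1,Sv\rangle,\\
\lambda\|w\|^2+\langle Sw,w\rangle&=\langle h,w\rangle-\langle Sv,w\rangle .
\end{aligned}
$$
For $a,b\ge0$ and $|\zeta|=|\theta|=1$ one has $|a\zeta-b\theta|\ge\frac12|\zeta-\theta|(a+b)$. Hence the first left-hand side has modulus at least
$$
\tfrac\varepsilon2\big(|\lambda|\|v\|^2+|z|^{-1}\langle RJ^*v,J^*v\rangle\big)-\|Z^{-1}-z^{-1}R\|\,\|J^*v\|^2 .
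$$
The second has modulus at least $\frac\varepsilon2|\lambda|\|w\|^2$, because $\langle Sw,w\rangle$ is imaginary. For small $\mathcal Z$, adding the two estimates gives
$$
|\lambda|\|x_1\|^2+\|J^*v\|^2\le c\big(\|f_1\|+\|x_1\|+\|J^*v\|\big)\|x_1\| .
$$
Young's inequality now gives the asserted bound if $\rho$ is large. For $f_1=0$ we obtain $x_1=0$ and then $x_2=0$. ∎

A *hidden mode* of $M\in\mathcal L(D,X)$ is a nonzero element of $\ker M\cap\ker C$. Fattorini's test [6], [1] presupposes completeness of the root vectors. The next lemma establishes the test under our assumptions, by the Phragmén–Lindelöf method familiar from completeness theorems of Keldysh type.

We use the regularized determinant [4, Sect. XI.9]. The function $K\mapsto\det_p(I+K)$ is holomorphic on $\mathfrak S_p$, equals $1$ at $0$, and vanishes exactly when $I+K$ is not invertible. It satisfies
$$
|{\det}_p(I+K)|\le e^{c\|K\|_p^p},\qquad\|{\det}_p(I+K)\,(I+K)^{-1}\|\le e^{c(1+\|K\|_p^p)}.\tag{2}
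$$

**Lemma V.2.** *Assume (A1) and (A2). Either pair in (1) is approximately controllable if and only if no $M(\lambda)$, $\lambda\in\mathbb C$, has a hidden mode.*

*Proof.* Let $x$ be a hidden mode of $M(\lambda_0)$. Then $Ex\neq0$; for the second pair this follows from $x_2=RJ^*x_1$. Since $M(\lambda)^{-1}Ex=x/(\lambda-\lambda_0)$ for $\lambda>0$, the test of Lemma III.1 fails.

Conversely, suppose there is no hidden mode. Let $f\in\operatorname{ran}E$ be such that $x(\lambda)=M(\lambda)^{-1}f$ satisfies $Cx(\lambda)=0$ for $\lambda>0$. By (A1) and the analytic Fredholm theorem, $x(\cdot)$ is meromorphic on $\mathbb C$ with values in $D$. Hence $Cx(\cdot)\equiv0$. The leading Laurent coefficient at a pole would be a hidden mode, so $x(\cdot)$ is entire.

With $K=M(1)^{-1}E\in\mathfrak S_p$ we have $x(\lambda)=(I+(\lambda-1)K)^{-1}x(1)$ wherever the inverse exists. Fix $y\in X$. By (2), the entire function $\langle Ex(\lambda),y\rangle$ is a quotient of entire functions of finite order, so it has finite order. By Lemma V.1 it tends to zero along all but finitely many rays from the origin.

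Such rays cut the plane into arbitrarily narrow sectors. The Phragmén–Lindelöf and Liouville theorems therefore show that the function vanishes. Thus $Ex(\lambda)=0$. As above this gives $x(\lambda)=0$, and so $f=0$. ∎

The following proposition transports the test from one parameter value to the others. It is proved in the appendix.

**Proposition V.3.** *Assume (A1). Let $\Omega\subset\mathbb C$ be open, $E\in\mathcal L(X)$, $V:\Omega\to\mathcal L(X)$ holomorphic, and*
$$M(s,\lambda)=\lambda E+V(s)-A_{\rm ext}^*.$$
*Let $\Omega_0\subset\Omega$ be connected, and suppose that each $s_0\in\Omega_0$ has the following property.*

**(R)** *There is a finite set $\Theta$ such that, for every $\varepsilon>0$, there are $\rho>0$ and a neighbourhood $W$ of $s_0$ with $M(s,\lambda)$ injective on $W\times\Lambda(\Theta,\varepsilon,\rho)$.*

*Suppose that for one $s_1\in\Omega_0$ none of the operators $M(s_1,\lambda)$ has a hidden mode. Then $M(s,\lambda)$ has a hidden mode for only countably many $(s,\lambda)\in\Omega_0\times\mathbb C$.*

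The main result involves the condition
$$
\ker A_{\rm ext}^*\cap\ker C=\{0\}.\tag{3}
$$

**Theorem V.4.** *Assume (A0)–(A2), and let $C\in\mathcal L(D,U)$ and $R\in\mathcal P$. The following are equivalent.*

1. *$(\tilde A_{rR},B_{\rm ext})$ is approximately controllable for some $r>0$.*
2. *$(\tilde A_{rR},B_{\rm ext})$ is approximately controllable for all but countably many $r>0$.*
3. *$(A_{rR},B_{rR})$ is approximately controllable for some $r>0$, and (3) holds.*
4. *$(A_{rR},B_{rR})$ is approximately controllable for all but countably many $r>0$, and (3) holds.*

*If these statements hold, then*
$$\mathcal G=\{R'\in\mathcal P:(A_{R'},B_{R'})\text{ is approximately controllable}\}$$
*is a dense $G_\delta$ subset of $\mathcal P$. It contains all but countably many points of every segment in $\mathcal P$ that has an endpoint in $\mathcal G$.*

*Proof.* Let
$$
\Sigma=\{(\lambda,z)\in\mathbb C^2:T(\lambda,zR^{-1})\text{ has a hidden mode}\}.
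$$
By Lemma V.2, $(\tilde A_{rR},B_{\rm ext})$ is approximately controllable exactly when $\Sigma$ misses the line $z=\lambda/r$. Likewise, $(A_{rR},B_{rR})$ is approximately controllable exactly when $\Sigma$ misses the line $z=1/r$. Condition (3) says that $(0,0)\notin\Sigma$. We show that each of 1)–4) is equivalent to
$$
\Sigma\text{ is countable and }(0,0)\notin\Sigma.\tag{$*$}
$$

A point other than the origin lies on at most one line of each family. So $(*)$ implies 2) and 4), which imply 1) and 3), respectively.

Assume 1). Rescaling $R$ does not affect $(*)$, so we may take $r=1$. Then $\Sigma$ misses the diagonal, and in particular the origin. Apply Proposition V.3 to
$$M(s,\lambda)=T(\lambda,(\lambda+s)R^{-1}),\qquad\Omega=\Omega_0=\mathbb C,\qquad s_1=0.$$
Property (R) holds with $\Theta=\{\pm i\}$ by the first part of Lemma V.1. Hence $\Sigma$ is countable.

Assume 3). Apply Proposition V.3 to
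$$M(s,\lambda)=T(\lambda,sR^{-1}),\qquad\Omega=\Omega_0=\mathbb C\setminus\{0\},\qquad s_1=1/r.$$
Property (R) holds by the second part of Lemma V.1. Thus $\Sigma\cap\{z\ne0\}$ is countable. By Lemma A.1, $\Sigma\cap\{z=0\}$ is an analytic subset of a complex line. It omits the origin, so it is countable too. This proves $(*)$.

Now suppose that 1)–4) hold, so that $\mathcal G\neq\emptyset$. Take $R_0\in\mathcal G$ and $R_1\in\mathcal P$. The operator $R_s=(1-s)R_0+sR_1$ is invertible for $s$ in a complex neighbourhood $\Omega$ of $\Omega_0=[0,1]$. By Lemma V.1, the family $T(\lambda,R_s^{-1})$ satisfies (R) on $[0,1]$. Proposition V.3 and Lemma V.2 give the statement about segments, and hence density.

Finally, by Lemma A.1, the set of $(\lambda,R')\in\mathbb C\times\mathcal P$ for which $T(\lambda,R'^{-1})$ has a hidden mode is closed. Its part with $|\lambda|\le n$ has a closed projection to $\mathcal P$. The union of these projections over $n\in\mathbb N$ is $\mathcal P\setminus\mathcal G$. ∎

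**Remark V.5.**

- Taking $R=I$ shows that, under (A0)–(A2), the conjecture of [8] holds for all but countably many scalar closure relations, and for generic operator-valued ones.
- In the three-dimensional counterexample of [8], $A_{rI}=\left(\begin{smallmatrix}-r&-1-r\\1-r&-r\end{smallmatrix}\right)$ and $B=(1,0)^\top$. The value $r=1$ used there is the only exception.
- For $A_{11}=0$ and bounded $B$, condition (3) means $\ker A_{12}=\{0\}$ and $\ker J^*\cap\ker B^*=\{0\}$. The latter follows from controllability of $(A_R,B)$. So (3) extends the injectivity assumption in [8].

Countability is the only restriction on the exceptional set, even for a lossless system with bounded $A_{11}$ and one bounded scalar input.

**Example V.6.** Let $(r_n)_{n\ge1}$ be any sequence of positive numbers, with repetitions allowed. Choose $t_n\in(0,1)$ so small that
$$
\alpha_n:=\frac{r_n(4n-1)t_n}{1+t_n^2}\le\frac{4^{-n}}2 .
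$$
On $X_1=X_2=\bigoplus_n\mathbb C^2$ let $A_{11}=\bigoplus S_n$, $A_{12}=-A_{21}=\bigoplus J_n$ and $Bu=u\,(b_n)_n$, where
$$
S_n=\begin{pmatrix}i4^{-n}&-\alpha_n\\\alpha_n&i4^{-n}\end{pmatrix},\quad
J_n=\begin{pmatrix}2n-1&0\\0&2n\end{pmatrix},\quad b_n=2^{-n}\begin{pmatrix}1\\t_n\end{pmatrix}.
$$
The system is lossless and satisfies (A1), with $p=2$, and (A2). For every $r\in\mathbb C$,
$$
\det\big[\,b_n,\ (S_n-rJ_n^2)b_n\,\big]=4^{-n}(4n-1)t_n(r_n-r).\tag{4}
$$

Let $r>0$. The eigenvalues of $S_n-rJ_n^2$ have imaginary parts in $[\frac124^{-n},\frac324^{-n}]$, and these intervals are disjoint. So the test of Lemma V.2 can be checked block by block. By (4), $(A_{rI},B)$ is approximately controllable if and only if $r\notin\{r_n:n\ge1\}$.

It remains to check that $(A_{\rm ext},B_{\rm ext})$ is approximately controllable. Since $\|S_n\|\le3/8$, the eigenvalues of the $n$th block of $A_{\rm ext}^*$ lie within $3/8$ of $\{\pm(2n-1)i,\pm2ni\}$. A hidden mode of $T(\lambda,\lambda I)$ would therefore lie in a single block, with $\lambda\in i\mathbb R\setminus\{0\}$. Its first component would be an eigenvector, orthogonal to $b_n$, of the skew-Hermitian $2\times 2$ matrix $S_n+\lambda^{-1}J_n^2$. Then $b_n$ would be an eigenvector too. This contradicts (4) at the imaginary value $r=-1/\lambda$.

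## VI. The case $A_{11}=0$

For $A_{11}=0$ and bounded $B$ we have $A_{rR}=rA_R$, so controllability of the closed system does not depend on $r$. In this case we can dispense with (A1).

Injectivity of $A_{12}$ is necessary for controllability of the extended system, since $\{0\}\times\ker A_{12}$ lies in $\ker\tilde A_R^*\cap\ker B_{\rm ext}^*$. The next theorem says exactly what else the converse in [8] requires.

**Theorem VI.1.** *Let $A_{11}=0$, $\ker A_{12}=\{0\}$ and $R\in\mathcal P$. The following are equivalent.*

1. *The spectral measure of the self-adjoint operator $A_R$ vanishes on some Borel set $N\subset(-\infty,0)$ of positive Lebesgue measure.*
2. *For every $U$ and every $B\in\mathcal L(U,X_1)$, the pair $(\tilde A_R,B_{\rm ext})$ is approximately controllable if and only if $(A_R,B)$ is.*

Condition 1) holds whenever $\sigma(A_R)\ne(-\infty,0]$, in particular for compact resolvent. This case is in the spirit of [7], [16]. It also holds whenever the spectral measure is singular, even if the spectrum fills the half-line. We use the F. and M. Riesz theorem as in Wermer's work on invariant subspaces of unitary operators [17].

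*Proof.* Conjugation by $\operatorname{diag}(I,R^{1/2})$ replaces $J$ by $JR^{1/2}$ and $R$ by $I$. So let $R=I$ and $A=A_{\rm ext}$. This operator is skew-adjoint, and $A^2=-\operatorname{diag}(JJ^*,J^*J)$.

Let $\mathcal N$ be the orthogonal complement of the reachable space of $(A,B_{\rm ext})$. It consists of the vectors orthogonal to $e^{tA}B_{\rm ext}u$ for all $t\ge0$ and $u\in U$. As observed in [8], the first component of $(\lambda-A)^{-1}B_{\rm ext}u$ is $\lambda(\lambda^2-A_R)^{-1}Bu$. Hence
$$
(A_R,B)\text{ is approximately controllable}\iff\mathcal N\cap(X_1\times\{0\})=\{0\}.\tag{5}
$$
In particular, the "only if" in 2) always holds.

Assume 1), and let $(A_R,B)$ be approximately controllable. Since $J$ is injective, $J^*J$ is unitarily equivalent to a part of $JJ^*$. So the spectral measure $\mathsf P$ of $-iA$ vanishes on $\{\omega\in\mathbb R:-\omega^2\in N\}$, a set of positive measure.

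For $f\in\mathcal N$ and $u\in U$, the measure $\nu=\langle\mathsf P(\cdot)B_{\rm ext}u,f\rangle$ satisfies $\int e^{it\omega}d\nu(\omega)=0$ for $t\ge0$. By the F. and M. Riesz theorem [11], such a measure is zero or has a density that is nonzero almost everywhere. Thus $\nu=0$, and $f$ is orthogonal to $e^{tA}B_{\rm ext}u$ for all real $t$.

It follows that $\mathcal N$ is invariant under the group $e^{tA}$. It is also invariant under $\operatorname{diag}(I,-I)$, which fixes $B_{\rm ext}u$ and anticommutes with $A$. By (5), $\mathcal N\subset\{0\}\times X_2$. For $f\in\mathcal N$ we therefore have $(1-A)^{-1}f=(0,y)$ for some $y\in D_2$. Then $f=(-Jy,y)$ forces $Jy=0$, so $f=0$. This proves 2).

Assume that 1) fails. Then Lebesgue measure on $(0,\infty)$ is absolutely continuous with respect to the maximal spectral type of $|J^*|$. Hence $|J^*|$ has a reducing subspace $Y$ on which it is multiplication by $\omega$ in $L^2(0,\infty)$. Put
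$$b(\omega)=(1+\omega^2)^{-1/2},\qquad U=\mathbb C\times Y^\perp,\qquad B(u,y)=ub+y.$$
Since $b$ vanishes nowhere, uniqueness of the Laplace transform shows that $(A_R,B)$ is approximately controllable.

Let $J^*=\Phi|J^*|$ be the polar decomposition. The subspace $Y\times\Phi Y\cong L^2(0,\infty)^2$ reduces $A$, and on it
$$e^{tA}(b,0)=(b\cos\omega t,\,-b\sin\omega t).$$
Let $h(\omega)=(1-i\omega)^{-2}$ and $f=(\operatorname{Re}h,\operatorname{Im}h)/b\in L^2(0,\infty)^2$. For $t\ge0$, Cauchy's theorem gives
$$
\langle e^{tA}(b,0),f\rangle=\frac12\int_{\mathbb R}e^{it\omega}h(\omega)\,d\omega=0 .
$$
The vector $f$ is also orthogonal to the orbits of $Y^\perp\times\{0\}$. So $0\neq f\in\mathcal N$, and 2) fails. ∎

## VII. Example

Consider a thermoelastic rod on $(0,1)$ with strain $\eta$, velocity $v$, temperature $\theta$, coupling constant $\gamma\in\mathbb R\setminus\{0\}$ and conductivity $r>0$:
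$$
\eta_t=v_\xi,\qquad v_t=\eta_\xi+\gamma\theta_\xi,\qquad\theta_t=\gamma v_\xi+r\theta_{\xi\xi}.\tag{6}
$$
Both ends are clamped, so $\eta$ lies in the space $L_0^2$ of functions with mean zero. The only input is the temperature at one end:
$$
v(0,t)=v(1,t)=\theta(1,t)=0,\qquad\theta(0,t)=u(t).
$$
We show that, *for each $\gamma\neq0$, this system is approximately controllable for all but countably many $r>0$.*

Take $X_1=L_0^2\times L^2\times L^2$, $X_2=L^2$, $D_1=(H^1\cap L_0^2)\times H_0^1\times H_0^1$ and $D_2=H^1$. Define
$$
A_{\rm ext}(\eta,v,\theta,q)=(v',\ \eta'+\gamma\theta',\ \gamma v'+q',\ \theta'),\qquad C(\eta,v,\theta,q)=-q(0).
$$
Integration by parts shows that $A_{\rm ext}$ is skew-adjoint and that (6) is the pair $(A_{rI},B_{rI})$, with $C_{rI}(\eta,v,\theta)=r\theta'(0)$. Both $A_{11}$ and the control operator are unbounded.

Condition (A1) holds with $p=2$. Since $J^*(\eta,v,\theta)=-\theta'$ on $L_0^2\times L^2\times H_0^1$, the space in (A2) is $\{0\}\times\{0\}\times H_0^1\subset D_1$. By Theorem V.4, it suffices to find one $r$ for which the conservative pair $(\tilde A_{rI},B_{\rm ext})$ has no hidden mode.

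Let $a>b>0$ be the positive roots of $rk^4-(1+r+\gamma^2)k^2+1$. Then
$$ab=r^{-1/2},\qquad \frac ab+\frac ba=\frac{1+r+\gamma^2}{\sqrt r}.$$
So $a/b$ is a nonconstant continuous function of $r$. Fix $r\ne1$ such that $a/b$ is irrational.

There is no hidden mode for $\lambda=0$. Indeed, all its components would be constant, and the boundary conditions, the mean-zero condition and $q(0)=0$ make them vanish. For $\lambda\neq0$, a hidden mode has $\eta=-v'/\lambda$, $q=-r\theta'/\lambda$ and
$$
v''=\lambda^2v+\gamma\lambda\theta',\qquad r\theta''=\lambda^2\theta+\gamma\lambda v',\qquad v(0)=\theta(0)=\theta'(0)=0 .
$$
Up to a scalar factor, the solution is
$$
\theta=\cosh(a\lambda\xi)-\cosh(b\lambda\xi),\qquad\gamma v=\alpha\sinh(a\lambda\xi)-\beta\sinh(b\lambda\xi),
$$
where $\alpha=ra-1/a$ and $\beta=rb-1/b$. Here $\alpha\pm\beta=(a\pm b)(r\mp\sqrt r)\neq0$.

The condition $\theta(1)=0$ gives $\sinh a\lambda=\pm\sinh b\lambda$. The condition $v(1)=0$ then forces $\sinh a\lambda=\sinh b\lambda=0$. This makes $a/b$ rational, a contradiction. The claim follows without computing any eigenvalue of (6).

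## VIII. Conclusion and perspectives

Under (A0)–(A2), a closure relation $rR$ destroys approximate controllability of $(\tilde A_R,B_{\rm ext})$ for at most countably many $r$, also under boundary control. This bound is attained, and (A1) cannot simply be omitted. For $A_{11}=0$, the converse in [8] holds for all bounded control operators under a spectral condition that cannot be weakened.

We do not know whether (A1) can be relaxed to compactness of the resolvent, or whether (A2) can be dropped. The results also leave open control times and null controllability.

## Appendix: Curves of hidden modes

The proof of Proposition V.3 rests on two lemmas and on the following standard facts [2], [10].

- The common zero set of any family of holomorphic functions is analytic.
- The non-isolated points of an analytic set of dimension at most one form an analytic set that is empty or of pure dimension one.
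- In a convex domain of $\mathbb C^2$, an analytic set of pure dimension one is the zero set of a holomorphic function that divides every holomorphic function vanishing on the set. This follows from the solvability of the second Cousin problem.

**Lemma A.1.** *Assume (A1). The set of $H\in\mathcal L(X)$ for which $H-A_{\rm ext}^*$ has a hidden mode is the common zero set of a family of holomorphic functions on $\mathcal L(X)$.*

*Proof.* By (A1), $M=H-A_{\rm ext}^*:D\to X$ is Fredholm of index zero. If $M$ has a hidden mode, then $M+LC$ is non-injective for every finite rank $L\in\mathcal L(U,X)$.

If $M$ has no hidden mode, then $\dim C(\ker M)=\operatorname{codim}\operatorname{ran}M$. Let $L$ map $C(\ker M)$ bijectively onto a complement of $\operatorname{ran}M$ and vanish on $C(\ker M)^\perp$. Then $(M+LC)x=0$ implies $Mx=0$ and $LCx=0$, hence $x=0$.

The set in question is therefore the common zero set of the functions
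$$
H\mapsto{\det}_p\big(I+(H-I+LC)(1-A_{\rm ext}^*)^{-1}\big),\qquad L\text{ of finite rank}.\qquad∎
$$

In a holomorphic family of entire functions of finite order, all zeros can disappear at an isolated parameter, as $1-se^\lambda$ shows; see Lelong [13] and Eremenko [5]. The next lemma excludes this when the zeros stay near finitely many rays. Power sums of reciprocal zeros are also used in the proof of Lelong's theorem in [5]. Here we must sum over the zeros of a factor for which no growth bound is given.

**Lemma A.2.** *Let $W$ be a disc centred at $s_0$. Let $d$, $g$ and $d/g$ be holomorphic on $W\times\mathbb C$, with*
$$d(s,0)=1,\qquad\log|d(s,\lambda)|\le c|\lambda|^p.$$
*Suppose there is a finite set $\Theta$ such that, for each $\varepsilon>0$, there is $\rho>0$ with $d(s,\cdot)$ zero-free on $\Lambda(\Theta,\varepsilon,\rho)$ for all $s$ near $s_0$. If $g(s_0,\cdot)$ has no zeros, then $g(s,\cdot)$ has no zeros for all $s$ near $s_0$.*

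*Proof.* By Dirichlet's approximation theorem there is an integer $k>p$ with $|\theta^k-1|<1/4$ for all $\theta\in\Theta$. Take $\varepsilon=1/(4k)$ and the corresponding $\rho$. Shrink $W$ so that $g(s,\cdot)$, $s\in W$, has no zeros in $\Lambda(\Theta,\varepsilon,\rho)$ or in $\{|\lambda|\le\rho\}$. Its zeros $\lambda_j(s)$, listed with multiplicity, then satisfy
$$
\operatorname{Re}\lambda_j(s)^{-k}\ge\tfrac12|\lambda_j(s)|^{-k}.\tag{7}
$$
By Jensen's formula for $d(s,\cdot)$, at most $ct^p$ of them have modulus at most $t$. Hence
$$
h(s)=\sum_j\operatorname{Re}\lambda_j(s)^{-k}
$$
converges, $h\ge0$, and $h(s_0)=0$. We prove that $h$ is harmonic. The minimum principle then gives $h\equiv0$, and (7) finishes the proof.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $t>\rho$ choose a real $\psi_t\in C_c^\infty(\mathbb C)$ with
$$\psi_t(\lambda)=\chi(|\lambda|/t)\operatorname{Re}\lambda^{-k}\qquad\text{for }|\lambda|\ge\rho.$$
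With $m$ denoting area measure, put
$$
h_t(s)=\sum_j\psi_t(\lambda_j(s))=\frac1{2\pi}\int\Delta\psi_t(\lambda)\log|g(s,\lambda)|\,dm(\lambda).
$$
Each $h_t$ is continuous by Hurwitz's theorem. The zero count gives $|h-h_t|\le ct^{p-k}$ on $W$, so $h$ is continuous.

Let $0\le\varphi\in C_c^\infty(W)$ and define
$$
n_g(\lambda)=\frac1{2\pi}\int\Delta\varphi(s)\log|g(s,\lambda)|\,dm(s),
$$
and likewise $n_d$. For almost every $\lambda$, these are the sums of $\varphi$ over the zeros of $g(\cdot,\lambda)$ and $d(\cdot,\lambda)$, with multiplicity. Thus $0\le n_g\le n_d$ almost everywhere, and $n_g=0$ for $|\lambda|\le\rho$.

On $\{|\lambda|>\rho\}$, the function $\Delta\psi_t$ is supported in $\{t\le|\lambda|\le2t\}$ and is bounded by $ct^{-k-2}$. Since $\log|g|$ is locally integrable, Fubini's theorem gives
$$
\Big|\int h_t\,\Delta\varphi\,dm\Big|=\Big|\int n_g\,\Delta\psi_t\,dm\Big|\le ct^{-k-2}\int_{|\lambda|\le2t}n_d\,dm.\tag{8}
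$$
The function $\log|d(s,\cdot)|$ is subharmonic and vanishes at $0$, so its integral over $\{|\lambda|\le2t\}$ is nonnegative. Therefore, uniformly in $s$,
$$
\int_{|\lambda|\le2t}\big|\log|d(s,\lambda)|\big|\,dm(\lambda)\le2\int_{|\lambda|\le2t}\log^+|d(s,\lambda)|\,dm(\lambda)\le ct^{p+2}.
$$
So the right-hand side of (8) is $O(t^{p-k})$. Letting $t\to\infty$ gives $\int h\,\Delta\varphi\,dm=0$. Every real test function is a difference of two nonnegative ones, so $h$ is harmonic by Weyl's lemma. ∎

*Proof of Proposition V.3.* Let $\Sigma$ be the set of $(s,\lambda)\in\Omega\times\mathbb C$ for which $M(s,\lambda)$ has a hidden mode. It is analytic by Lemma A.1. Let $\Gamma$ be the set of its non-isolated points, and let $\Omega_1$ be the set of $s\in\Omega_0$ over which $\Gamma$ has a point. We show that $\Omega_1$ is open and closed in $\Omega_0$.

Fix $s_0\in\Omega_0$. By (R), some $M(s_0,\lambda_0)$ is injective. It is then invertible, being Fredholm of index zero. Property (R) is unaffected by translating $\lambda$, so we may assume $\lambda_0=0$. Choose a disc $W$ around $s_0$ on which $M(s,0)^{-1}$ exists and is bounded in $\mathcal L(X,D)$. By (A1) and (2), the function
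$$
d(s,\lambda)={\det}_p\big(I+\lambda M(s,0)^{-1}E\big)
$$
is holomorphic on $W\times\mathbb C$, with $d(s,0)=1$ and $\log|d|\le c|\lambda|^p$. It vanishes exactly where $M(s,\lambda)$ is not injective.

In particular, $d$ vanishes on $\Sigma\cap(W\times\mathbb C)$, which therefore has dimension at most one. So $\Gamma\cap(W\times\mathbb C)$ is the zero set of a holomorphic function $g$ that divides $d$. We take $g=1$ if this set is empty. Note that $g(s_0,\cdot)\not\equiv0$.

If $g(s_0,\cdot)$ has a zero, then so does $g(s,\cdot)$ for all nearby $s$, by Hurwitz's theorem. If it has none, then neither does $g(s,\cdot)$ for nearby $s$, by (R) and Lemma A.2.

Thus $\Omega_1$ is open and closed in the connected set $\Omega_0$. It does not contain $s_1$, so it is empty. Every point of $\Sigma$ over $\Omega_0$ is therefore isolated in $\Sigma$, and there are only countably many such points. ∎

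## References

[1] M. Badra and T. Takahashi. On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems. *ESAIM Control Optim. Calc. Var.* 20, 2014.

[2] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[3] J.-P. Corfmat and A. S. Morse. Structurally controllable and structurally canonical systems. *IEEE Trans. Automat. Control* 21, 1976.

[4] N. Dunford and J. T. Schwartz. *Linear Operators, Part II.* Interscience, 1963.

[5] A. Eremenko. Exceptional values in holomorphic families of entire functions. *Michigan Math. J.* 54, 2006.

[6] H. O. Fattorini. Some remarks on complete controllability. *SIAM J. Control* 4, 1966.

[7] H. O. Fattorini. Controllability of higher order linear systems. In *Mathematical Theory of Control*. Academic Press, 1967.

[8] J. Glück, A. Hastir, B. Jacob and H. Wagener. Controllability with and without dissipation – a port-Hamiltonian approach. arXiv preprint, November 2026.

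[9] J. Glück, B. Jacob, A. Meyer, C. Wyss and H. Zwart. Stability via closure relations with applications to dissipative and port-Hamiltonian systems. *J. Evol. Equ.* 24, 2024.

[10] L. Hörmander. *An Introduction to Complex Analysis in Several Variables.* Van Nostrand, 1966.

[11] P. Koosis. *Introduction to $H_p$ Spaces*, 2nd ed. Cambridge University Press, 1998.

[12] K. Le Balc'h. Approximate controllability of the linearized Boussinesq system in a two dimensional channel. arXiv:1912.12245, 2019.

[13] P. Lelong. Sur les valeurs lacunaires d'une relation à deux variables. *Bull. Sci. Math.* 66, 1942.

[14] J.-L. Lions and E. Zuazua. A generic uniqueness result for the Stokes system and its control theoretical consequences. In *Partial Differential Equations and Applications*. Dekker, 1996.

[15] F. L. Schwenninger and H. Zwart. Generators with a closure relation. *Oper. Matrices* 8, 2014.

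[16] R. Triggiani. On the relationship between first and second order controllable systems in Banach spaces. *SIAM J. Control Optim.* 16, 1978.

[17] J. Wermer. On invariant subspaces of normal operators. *Proc. Amer. Math. Soc.* 3, 1952.

[18] H. Zwart, Y. Le Gorrec and B. Maschke. Building systems from simple hyperbolic ones. *Systems Control Lett.* 91, 2016.
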